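# IDENTIFYING THE CAUSAL GRAPH OF AN ATTRIBUTE-GUIDED GENERATOR WITH FEW LABEL COMBINATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal conditioning handles correlated attributes in image generation by giving each attribute one latent block for every configuration of its causal parents. The causal graph is treated as an input: it is estimated from the labels, and unoriented edges are set by hand. We ask whether the images determine this graph, and from how many label combinations. For any injective generator and nontrivial blocks of any dimension, they determine it completely. With $m\ge3$ attributes, exactly $m+2$ label combinations are necessary and sufficient to identify every graph, although there may be $2^m-1$ blocks. For bounded in-degree the number is $\Theta(\sqrt m)$, with no logarithmic factor, and randomly drawn labels attain it. It falls to $\Theta(\log m)$ when no block has a normally distributed log-likelihood ratio. A generator conditioned on a wrong graph stays a positive distance from the data, whatever its capacity. The main technical step is a linear independence theorem for cut metrics of conjunctions on a few random points.

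## 1 INTRODUCTION

Attribute-guided generators synthesize images from binary labels such as `age` and `eyeglasses`. Because the labels are correlated, editing one attribute can disturb another. Anonymous (n.d.) addresses this with *causal conditioning*. Given an edge $A\to E$, the label $E$ is replaced by two columns, $E|A=0$ and $E|A=1$, each controlling its own latent block. That work proves that scalar blocks are identifiable once the columns are fixed.

The columns depend on the graph, which raises two issues: **identifiability of the graph** and **coverage of the label space**.

Firstly, conditional independences among the labels determine only a Markov equivalence class (Spirtes et al., 2001), so the original framework completes the graph with background knowledge. One might expect a flexible generator to fit the images equally well under every completion. We show that this is false.

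Secondly, datasets contain few of the $2^m$ label combinations. The face experiments of Anonymous (n.d.) use 37 attributes and 70,000 images. Their variability assumption requires more label combinations than there are columns. How many does the graph itself require?

**Our Contribution.** We determine this number in three regimes.

| Graphs | Latent blocks | Label combinations, necessary and sufficient |
|---|---|---|
| All directed acyclic graphs (DAGs) | Any nontrivial blocks | Exactly $m+2$ |
| Bounded in-degree | Any nontrivial blocks | $\Theta(\sqrt m)$ |
| Bounded in-degree | Non-normal log-likelihood ratios | $\Theta(\log m)$ |

The second row is our main result. The bounds require no smoothness, faithfulness, paired images, or knowledge of the block dimensions. We also give a test for a single directed edge that uses three label combinations.

## 2 RELATED WORK

**Causal Representation Learning with Few Environments.** A label combination plays the role of an environment. For nonparametric mixing and unpaired data, the guarantees of Khemakhem et al. (2020) and Ng et al. (2025) use at least linearly many environments. Logarithmically many suffice for linear models (Lee et al., 2026), and for nonlinear models when each unit is observed before and after intervention (Cao et al., 2026). For observed continuous variables, two auxiliary environments can suffice (Montagna & Locatello, 2026). These results concern latent variables, or graphs among variables whose distributions shift. Our graph lives on the coordinates of the environment index, and none of them applies to it.

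**Cut Metrics and Random Binary Matrices.** Uniqueness of a decomposition into cuts is studied under the name $\ell_1$-rigidity (Deza & Laurent, 1997). Luh (2026) proves that tensor powers of independent uniform sign vectors are linearly independent up to the exact dimension threshold. This corresponds to our edgeless graph with uniform labels. Fengler et al. (2021) treat all sparse subsets of independent columns, with logarithmic losses. Our columns are dependent, and we need linear independence for all pairs of sparse graphs at once.

We borrow counting modulo a large prime from Bshouty & Mazzawi (2011), the subspace bound from Odlyzko (1988), and the Fourier–Hölder argument from Halász (1977) and Ferber et al. (2022). The new step is to make these tools apply to overlapping conjunctions, with $n^2$ equations generated by only $2n$ labels. Our logarithmic bound adapts the classical Darmois–Skitovich argument (Kagan et al., 1973).

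## 3 GRAPH IDENTIFICATION UNDER CAUSAL CONDITIONING

Suppose we know the image distribution $P_t$ for each label vector $t$ in a set $S\subseteq\{0,1\}^m$. We study two problems.

**Problem 1: Identifying the graph.** Can generators conditioned on different DAGs produce the same image distributions?

**Problem 2: Minimizing label coverage.** How small can $S$ be if it must distinguish all DAGs in a given class?

### 3.1 FROM IMAGE DISTRIBUTIONS TO CUTS

**Data generating process.** Let $\mathcal G$ be a DAG on $[m]=\{1,\dots,m\}$. For each attribute $i$ and each configuration $\mathbf a$ of its parents, causal conditioning creates the *column*

$$\phi_{i,\mathbf a}(t)=t_i\,\mathbb I[t_{\mathrm{pa}(i)}=\mathbf a].$$

We take a column to be zero when the parents have another configuration, so that it is again a binary label. Let $\Phi(\mathcal G)$ be the set of columns. Given $t$, an image is generated by

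$$\mathbf z_c\sim Q_c,\qquad \mathbf z_\phi\sim Q_\phi^{\phi(t)}\quad(\phi\in\Phi(\mathcal G)),\qquad \mathbf x=g\big(\mathbf z_c,(\mathbf z_\phi)_\phi\big),\tag{1}$$

with independent blocks and an injective generator $g$. The model is *active* if $Q_\phi^0\ne Q_\phi^1$ for every column. The edgeless graph gives the unconditioned process, with one block per attribute.

**Estimation model.** A fitted model has the same form, with its own graph $\hat{\mathcal G}$, block dimensions, block distributions, and generator.

**Pairwise distances.** The Bhattacharyya distance $B(s,t)=-\log\int\sqrt{dP_s\,dP_t}$ is unchanged by $g$ and adds over independent blocks. Hence

$$B(s,t)=\sum_{\phi\in\Phi(\mathcal G)}w_\phi\,\delta_\phi(s,t),\qquad \delta_\phi(s,t)=|\phi(s)-\phi(t)|,\tag{2}$$

where $w_\phi\ge0$ is the Bhattacharyya distance between $Q_\phi^0$ and $Q_\phi^1$. We call $\delta_\phi$ the *cut* of $\phi$.

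### 3.2 ORIENTING AN EDGE WITH THREE LABELS

Let $e_i$ be the label with only attribute $i$ switched on.

**Theorem 1** (Edge test (Informal)). *In an active model, $j\to i$ is an edge if and only if*

$$B(e_i,e_i+e_j)>B(\mathbf 0,e_i+e_j).$$

*Every model that is wrong about this edge has an error bounded below by a positive constant that depends only on the data distribution.*

### 3.3 IDENTIFIABILITY GUARANTEES WITH FEW LABEL COMBINATIONS

Testing every edge separately takes about $m^2/2$ labels. Far fewer are needed.

**Theorem 2** (All graphs (Informal)). *For $m\ge3$, the $m+2$ labels $\mathbf 0,\mathbf 1,\mathbf 1-e_1,\dots,\mathbf 1-e_m$ identify every DAG. No smaller set does.*

**Theorem 3** (Sparse graphs (Informal)). *For bounded in-degree, $O(\sqrt m)$ random labels identify all graphs simultaneously, with high probability. Every set of fewer than $\sqrt m$ labels confuses two Markov equivalent graphs. If no block has a normal log-likelihood ratio, the threshold is $\Theta(\log m)$.*

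The square root arises because $|S|$ labels supply $\binom{|S|}{2}$ distances, while a sparse model has $O(m)$ weights. This count does not prove sufficiency, since the cuts are unknown and share attributes. Given a putative linear relation among cuts, we find many attributes whose contributions to it are conditionally independent and nondegenerate. We then show that the relation is unlikely enough for a union bound over all graphs and all coefficients modulo a prime.

## 4 A WORKED EXAMPLE

Write labels as (age $A$, eyeglasses $E$) and let all weights equal one. Eq. (2) gives:

| Graph | $B(00,11)$ | $B(01,11)$ | $B(10,11)$ |
|---|---|---|---|
| No edge | 2 | 1 | 1 |
| $A\to E$ | 2 | **3** | 1 |
| $E\to A$ | 2 | 1 | **3** |

The last two graphs are Markov equivalent, yet their image distributions differ. Conditioning on $A\to E$ forces old faces with glasses to be farther from young faces with glasses than from young faces without them.

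Causal conditioning is therefore a testable hypothesis about the images. If the data follow the first row, every injective generator conditioned on $A\to E$ has Hellinger error at least $(e^{-1}-e^{-2})/4>0.058$ on some label (Appendix B). This holds however the labels are correlated. For such data, the distribution-matching premise of the original identifiability theorem cannot be met after conditioning.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

Our results concern population distributions. We do not bound the number of images needed to estimate $B$, and we have not tested whether real datasets satisfy Eq. (1). We do not cover non-injective generators, or encodings that give unused columns a third value. The constant in the $O(\sqrt m)$ bound grows rapidly with the in-degree $d$, and its proof gives no efficient decoder. Appendix F provides one for $O(d^2\sqrt m\log m)$ designed labels. The sharp dependence on $d$ remains open.

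Within the model, background knowledge is unnecessary for orienting edges. The images determine the whole graph, and for sparse graphs they do so from far fewer label combinations than there are attributes.

# Appendix

## SUMMARY OF THE APPENDIX

- Section A states the assumptions and two basic lemmas.
- Sections B and C prove Theorems 1 and 2.
- Section D proves the linear independence result.
- Section E proves Theorem 3.
- Section F gives a design with an efficient decoder.

## A ASSUMPTIONS AND PRELIMINARIES

A *model* is a process of the form (1) that satisfies A1 and A2. The other assumptions apply only where stated.

- *A1 (Positive densities):* $Q_\phi^0$ and $Q_\phi^1$ have everywhere positive densities $q_\phi^0,q_\phi^1$ on a Euclidean space, whose dimension may depend on $\phi$.
- *A2 (Injectivity):* $g$ is an injective Borel map between Euclidean spaces.
- *A3 (Activity):* $Q_\phi^0\ne Q_\phi^1$ for every column.
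- *A4 (Label distribution):* Labels are drawn independently from a strictly positive law $\mu$. For each $i$, the probability $\mu(t_i=1\mid t_{-i})$ lies in $[\beta,1-\beta]$, with $\beta>0$, and depends only on a set $N(i)$ of at most $\Delta$ other attributes.
- *A5 (Non-normality):* For every column, $\ell_\phi=\log(q_\phi^1/q_\phi^0)$ is neither constant nor normally distributed under $Q_\phi^0$.

A4 covers Bayesian networks of bounded degree whose conditional probabilities are bounded away from 0 and 1. It assumes no relation between $\mu$ and $\mathcal G$. A5 holds, for example, for scalar Gaussian blocks whose variance changes.

Two models *agree on $S$* if they have the same $P_t$ for all $t\in S$. The set $S$ *identifies* a class of DAGs if any two active models with graphs in the class that agree on $S$ have the same graph.

A *conjunction* is a product of positive literals $t_j$ and negative literals $\bar t_j=1-t_j$ on distinct attributes. Every column is a conjunction. We repeatedly use the following observation.

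**(P)** The only column of $\mathcal G$ whose sole positive literal is $t_i$ is $\phi_{i,\mathbf 0}$. If it is also a column of $\hat{\mathcal G}$, then $i$ has the same parents in both graphs.

**Lemma 1.** *Let $\psi_\phi(u)=\log\int(q_\phi^1)^u(q_\phi^0)^{1-u}$. For positive numbers $(\lambda_t)_{t\in S}$ summing to one,*

$$\log\int\prod_{t\in S}(dP_t)^{\lambda_t}=\sum_\phi\psi_\phi\Big(\sum_{t\in S}\lambda_t\phi(t)\Big).\tag{3}$$

*Eq. (2) holds with finite weights $w_\phi=-\psi_\phi(1/2)\ge0$, and $w_\phi>0$ exactly when $Q_\phi^0\neq Q_\phi^1$. Moreover,*

$$\kappa(s,t):=\tfrac12\big[B(\mathbf 0,s)+B(\mathbf 0,t)-B(s,t)\big]=\sum_\phi w_\phi\,\phi(s)\phi(t).\tag{4}$$

*Proof.* By A2, $g$ is a Borel isomorphism onto its image. The integral can therefore be computed in latent space, where it factorizes. This gives (3). Take two labels with $\lambda=(1/2,1/2)$ and use $\psi_\phi(0)=\psi_\phi(1)=0$ to obtain (2). The claims about $w_\phi$ follow from A1 and Cauchy–Schwarz. Eq. (4) follows from $\phi(\mathbf 0)=0$ and

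$$\delta_\phi(s,t)=\phi(s)+\phi(t)-2\phi(s)\phi(t).\tag{5}$$

$\square$

**Lemma 2.** *Suppose positive weights on $\Phi(\mathcal G)$ and on $\Phi(\hat{\mathcal G})$ give the same sum (2) on $S\times S$. Then two active models with these graphs agree on $S$. They can be taken to have scalar Gaussian attribute blocks and affine generators.*

*Proof.* In each model let $\mathbf z_\phi\sim\mathcal N(\sqrt{8w_\phi}\,\phi(t),1)$. Let $\mathbf z_c$ be standard Gaussian, with dimensions chosen so that the total dimensions coincide. The latent laws are $\mathcal N(\eta_t,I)$ and $\mathcal N(\hat\eta_t,I)$, and

$$\|\eta_s-\eta_t\|^2=8B(s,t)=\|\hat\eta_s-\hat\eta_t\|^2\qquad(s,t\in S).$$

Thus some Euclidean isometry sends $\hat\eta_t$ to $\eta_t$ for all $t\in S$. Use it as $\hat g$, and let $g$ be the identity. $\square$

## B PROOF OF THE EDGE TEST

**Theorem 1** (Edge test (**Formal**)). *For every model and all $i\ne j$,*

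$$B(e_i,e_i+e_j)-B(\mathbf 0,e_i+e_j)=\begin{cases}+B(\mathbf 0,e_i)&\text{if }j\to i,\\-B(\mathbf 0,e_i)&\text{otherwise.}\end{cases}\tag{6}$$

*If the model is active, then $B(\mathbf 0,e_i)>0$, so $\Gamma:=e^{-B(\mathbf 0,e_i+e_j)}-e^{-B(e_i,e_i+e_j)}\ne0$. Any model, active or not, that disagrees with it about the presence of $j\to i$ satisfies*

$$\max_{t\in\{\mathbf 0,e_i,e_i+e_j\}}\Big\|\sqrt{dP_t}-\sqrt{d\hat P_t}\Big\|_2\ge|\Gamma|/4.$$

*Proof.* All columns vanish at $\mathbf 0$, and only $\phi_{i,\mathbf 0}$ is nonzero at $e_i$. Its weight is therefore $B(\mathbf 0,e_i)$, and all other columns cancel on the left of (6). At $e_i+e_j$, this column equals 0 if $j\to i$ and 1 otherwise. This proves (6).

Applying (6) to the second model shows that $\hat\Gamma$ is zero or has the sign opposite to $\Gamma$. Let $\varepsilon$ be the displayed maximum. Each $e^{-B(s,t)}$ is an inner product of unit vectors, so the two models' values differ by at most $2\varepsilon$. Hence $|\Gamma|\le|\Gamma-\hat\Gamma|\le4\varepsilon$. $\square$

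## C PROOF OF THE EXACT COUNT FOR ALL GRAPHS

**Theorem 2** (All graphs (**Formal**)). *Let $m\ge3$ and $o_j=\mathbf 1-e_j$. The set $\{\mathbf 0,\mathbf 1,o_1,\dots,o_m\}$ identifies all DAGs on $[m]$, and the graph can be computed from its pairwise distances in $O(m^3)$ arithmetic operations and comparisons. No set of at most $m+1$ labels identifies all DAGs on $[m]$.*

*Proof.* **Sufficiency.** Let $U_i=\{i\}\cup\mathrm{pa}(i)$. The columns equal to one at $\mathbf 1$ are the $m$ products $\prod_{l\in U_i}t_l$. Call their weights $w_i>0$. For $j\ne k$, a column equal to one at both $o_j$ and $o_k$ involves neither $j$ nor $k$, so it is one of these products. By (4), the matrix

$$M_{jk}=\sum_iw_i\,\mathbb I[j\in U_i,\ k\in U_i]$$

is therefore observable:

$$M_{jj}=\kappa(\mathbf 1,\mathbf 1)-\kappa(\mathbf 1,o_j),$$

$$M_{jk}=\kappa(\mathbf 1,\mathbf 1)-\kappa(\mathbf 1,o_j)-\kappa(\mathbf 1,o_k)+\kappa(o_j,o_k)\qquad(j\ne k).$$

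We now remove sinks one at a time, as is common in causal discovery (e.g., Ghoshal & Honorio, 2018). If $i$ is a sink, only $U_i$ contains it, so $M_{ij}=w_i\mathbb I[j\in U_i]$. If $i$ has a child $j$, then $j\notin U_i$ by acyclicity, and

$$0<w_j\le M_{ij}\le M_{ii}-w_i<M_{ii}.$$

Thus $i$ is a sink exactly when every entry of its row is $0$ or $M_{ii}$. Such a row reveals $w_i$ and $U_i$. Subtracting its term from $M$ and deleting row and column $i$ leaves the matrix of $\mathcal G-i$. Induction recovers $\mathcal G$.

**Necessity.** Suppose $S$ identifies all DAGs and $|S|\le m+1$.

*Step 1: For all $i\ne j$, $S$ contains two labels with $t_i=1$ that differ only in coordinate $j$.* Suppose this fails for some $i,j$. Give $i$ the parents $[m]\setminus\{i\}$ in $\mathcal G$ and $[m]\setminus\{i,j\}$ in $\hat{\mathcal G}$, with no other edges. Each column of $i$ in $\hat{\mathcal G}$ is the indicator of two such labels, and $\mathcal G$ has the indicator of each one separately. At most one of the two lies in $S$. Unit weights therefore give equal sums (2) on $S\times S$, and Lemma 2 yields a contradiction.

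*Step 2: $S=\{\mathbf 1,o_1,\dots,o_m\}$.* For each $j$, choose a hypercube edge inside $S$ in direction $j$. A cycle uses each direction an even number of times, so these $m$ edges form a forest. Since $|S|\le m+1$, they form a spanning tree. Two labels differ in exactly the directions along the tree path between them, so the chosen edge is the only one in direction $j$. By Step 1 it is $\{\mathbf 1,o_j\}$.

*Step 3: This set fails.* Let $\mathcal G$ have the edges $1\to2$, $1\to3$, $2\to3$. Write $\langle X\rangle$ for the cut separating $\{o_j:j\in X\}$ from the rest of $S$. On $S$:

- $t_1$, $\bar t_1t_2$, and $\bar t_1t_2t_3$ each have cut $\langle1\rangle$;
- $t_1\bar t_2t_3$ has cut $\langle2\rangle$;
- $t_1t_2$ and $t_1t_2t_3$ have cuts $\langle1,2\rangle$ and $\langle1,2,3\rangle$;
- $\bar t_1\bar t_2t_3$ vanishes.

Give $t_1\bar t_2t_3$ weight 3 and every other column weight 1. Then

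$$B=3\langle1\rangle+3\langle2\rangle+\langle1,2\rangle+\langle1,2,3\rangle+\sum_{j>3}\langle j\rangle.$$

Exchanging attributes 1 and 2 preserves this sum and changes the graph. Lemma 2 again yields a contradiction. $\square$

## D LINEAR INDEPENDENCE OF CUTS ON RANDOM LABELS

A set of conjunctions is *$(k,D)$-sparse* if each member has at most $k$ literals and can be assigned an *owner*, an attribute occurring positively in it, so that no attribute owns more than $D$ members.

**Proposition 1.** *Fix $k,D,\beta,\Delta$. There are $C_0,c>0$ such that the following holds for all sufficiently large $m$. Let $S$ consist of $2n$ draws satisfying A4, where $n=\lceil C_0\sqrt m\rceil$. With probability at least $1-e^{-c\sqrt m}$, every $(k,D)$-sparse set has linearly independent cuts on $S\times S$.*

Put $\theta=1-\beta$. We first prove a finite-field version of the inequality of Ferber et al. (2022).

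**Lemma 3.** *Let $p$ be prime, let $v_i\in\mathbb F_p^n$, and let $\xi_i$ be independent bits with means in $[\beta,1-\beta]$. Suppose disjoint index sets $J_1,\dots,J_L$, of average size $\bar\rho$, each index linearly independent vectors. Then for every $y$,*

$$\Pr\Big[\sum_i\xi_iv_i=y\Big]\le\gamma^{\bar\rho},\qquad\gamma=\min\{\theta,\ p^{-1}+(\beta L)^{-1/2}\}.$$

*Proof.* Condition on the bits outside a largest $J_l$. At most one assignment of the remaining bits solves the equation. This gives the bound $\theta^{\bar\rho}$.

Let $\|u\|$ be the distance from $u$ to the nearest integer. A bit $\xi$ with mean $b\in[\beta,1-\beta]$ satisfies

$$|\mathbb Ee^{2\pi\mathrm i\xi u}|^2=1-4b(1-b)\sin^2(\pi u)\le e^{-8\beta\|u\|^2}.$$

Set $f(x)=e^{-4\beta\|x/p\|^2}$, and let $\omega$ be uniform on $\mathbb F_p^n$. Fourier inversion and Hölder's inequality bound the probability by

$$\mathbb E\prod_l\prod_{i\in J_l}f(\omega\cdot v_i)\le\prod_l\Big(\mathbb E\prod_{i\in J_l}f(\omega\cdot v_i)^L\Big)^{1/L}=\Big(\frac1p\sum_{x\in\mathbb F_p}f(x)^L\Big)^{\bar\rho}.$$

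The equality holds because the $\omega\cdot v_i$, $i\in J_l$, are independent and uniform. The last average is at most $p^{-1}+\int_{\mathbb R}e^{-4\beta Lu^2}du\le p^{-1}+(\beta L)^{-1/2}$. $\square$

*Proof of Proposition 1.* All constants below depend only on $k,D,\beta,\Delta$. Set

$$\Lambda=2^kD,\qquad h=2k^2\Lambda,\qquad\alpha=\beta^h,\qquad C_0^2=704\,\big((k+2)D+1\big)/\alpha^2.$$

Call the draws $s^1,\dots,s^n,t^1,\dots,t^n$, and fix an odd prime $p\in[m,2m]$.

**Step 1: Reducing to a finite field.** Cuts are integer valued. A real dependence therefore yields an integer dependence with greatest common divisor one, and so a nonzero dependence modulo $p$. Its support is still $(k,D)$-sparse. For a nonzero $\mathbb F_p$-valued vector $w$ with $(k,D)$-sparse support, define

$$F_w=\sum_\phi w_\phi\delta_\phi,\qquad Z_w=\{F_w(s^a,t^b)=0\text{ in }\mathbb F_p\text{ for all }a,b\in[n]\}.$$

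It suffices to exclude all the events $Z_w$. The support size $r$ is at most $Dm$. The number of vectors $w$ with support size $r$ is at most

$$\big((2m+1)^kp\big)^r\le m^{(k+2)r}.\tag{7}$$

Let $\mathcal E$ be the event that every assignment of values to at most $h$ attributes is matched by at least $\alpha n/2$ of the $s^a$ and at least $\alpha n/2$ of the $t^b$. By A4, each such assignment has probability at least $\alpha$. Chernoff's bound gives

$$\Pr[\mathcal E^c]\le2(2m+1)^he^{-\alpha n/8}.\tag{8}$$

We now fix $w$, with support $\mathcal F$ of size $r$, and bound $\Pr[Z_w\cap\mathcal E]$.

**Step 2: Finding attributes that do not cancel.** If $\phi$ involves attribute $i$, let $\phi^{-i}$ be the conjunction with that literal deleted. By (5), the coefficient of $s_it_i$ in the multilinear polynomial $F_w(s,t)$ is

$$H_i(s,t)=-2\sum_{\phi\in\mathcal F\text{ involving }i}w_\phi\,\phi^{-i}(s)\,\phi^{-i}(t).$$

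The functions $\chi(s)\chi(t)$, as $\chi$ ranges over all conjunctions including the empty one, are linearly independent over $\mathbb F_p$. Indeed, they are the tensor products of $1$, $s_jt_j$, and $\bar s_j\bar t_j$, which are independent on $\{0,1\}^2$.

Group the members of $\mathcal F$ by the set of attributes they involve. There are at least $r/2^k$ groups. In each group, choose a member $\phi$ with the fewest positive literals, and let $i$ be its owner. Negating the literal $t_i$ gives a conjunction outside $\mathcal F$. The coefficient of $\phi^{-i}(s)\phi^{-i}(t)$ in $H_i$ is thus $-2w_\phi\ne0$, so $H_i\not\equiv0$. The owners obtained in this way form a set $J$ with $|J|\ge r/\Lambda$.

The members of $\mathcal F$ contain at most $kr\le k\Lambda|J|$ literals in total. Hence at least half of the attributes in $J$ occur in at most $2k\Lambda$ members. Each of these attributes shares a member with at most $h$ others. Join two of them, $i$ and $j$, if they share a member, if $j\in N(i)$, or if $i\in N(j)$. This graph has average degree at most $2(h+\Delta)$. By Turán's theorem it has an independent set $I$ with

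$$|I|\ge c_1r,\qquad c_1=\big(2\Lambda(2h+2\Delta+1)\big)^{-1}.$$

No member of $\mathcal F$ involves two attributes of $I$. Therefore

$$F_w(s,t)=F_0+\sum_{i\in I}\big(H_i\,s_it_i+R_i\,t_i+R_i'\,s_i\big),\tag{9}$$

where $F_0,H_i,R_i,R_i'$ depend only on coordinates of $s$ and $t$ outside $I$.

**Step 3: Conditioning.** For $i\in I$, the nonzero function $H_i$ involves at most $h$ attributes, all outside $I$. Fix assignments $\sigma_i,\tau_i$ to these attributes with $H_i(\sigma_i,\tau_i)\ne0$.

Let $\mathcal E_w\supseteq\mathcal E$ be the event that, for every $i\in I$, at least $\alpha n/2$ of the $s^a$ match $\sigma_i$ and at least $\alpha n/2$ of the $t^b$ match $\tau_i$. It depends only on coordinates outside $I$. Condition on those coordinates in all draws, at any outcome in $\mathcal E_w$. Since $N(i)\cap I=\emptyset$ for $i\in I$, the remaining bits $s_i^a,t_i^b$ are independent, with means in $[\beta,1-\beta]$.

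Let $I_b=\{i\in I:t^b\text{ matches }\tau_i\}$ and $\nu=\lceil\alpha|I|/4\rceil$. Call $b$ *rich* if $|I_b|\ge\nu$. Since $\sum_b|I_b|\ge\alpha n|I|/2$, at least $\alpha n/4$ indices are rich.

By (9), the $n$ equations of $Z_w$ that involve $t^b$ have the form

$$\sum_{i\in I}t_i^b\,v_{i,b}=y_b,\qquad v_{i,b}(a)=H_i(s^a,t^b)\,s_i^a+R_i(s^a,t^b).\tag{10}$$

Among the remaining bits, $y_b\in\mathbb F_p^n$ depends only on those of $s^1,\dots,s^n$. For fixed $b$, the vectors $v_{i,b}$ are independent and have independent coordinates. If $i\in I_b$, at least $\alpha n/2$ coordinates of $v_{i,b}$ are nonconstant.

**Step 4: Obtaining many independent families.** Put

$$\rho=\min\{\nu,\lfloor\alpha n/4\rfloor\},\qquad L=\lfloor\nu/\rho\rfloor,$$

so that $L\rho\ge\nu/2\ge\alpha c_1r/8$. For each rich $b$, fix $L$ disjoint groups of $\rho$ indices in $I_b$. Reveal the corresponding vectors one at a time. Say that a vector *fails* if it lies in the span $W$ of the earlier vectors in its group.

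Some set of $\dim W\le\alpha n/4$ coordinates determines every vector of $W$. Once these coordinates of $v_{i,b}$ are exposed, membership in $W$ forces the values of at least $\alpha n/4$ further bits. So each vector fails with conditional probability at most $\theta^{\alpha n/4}$. The probability that at least half of the $L\rho$ vectors fail, for some rich $b$, is at most

$$n\big(2\theta^{\alpha n/8}\big)^{L\rho}\le e^{-c_2nr}$$

for a constant $c_2>0$ and large $m$.

Now condition also on $s^1,\dots,s^n$, outside this event. For each rich $b$, the vectors that did not fail form $L$ disjoint linearly independent families of average size at least $\rho/2$. By Lemma 3, Eq. (10) holds with probability at most $\gamma^{\rho/2}$. These events are independent over $b$. Therefore

$$\Pr[Z_w\cap\mathcal E]\le e^{-c_2nr}+\gamma^{\alpha n\rho/8}.\tag{11}$$

**Step 5: Taking the union bound.** We show that each term of (11), multiplied by $m^{(k+2)r}$, is $e^{-\Omega(\sqrt m)}$ uniformly in $w$. For the first term this holds because $n\ge C_0\sqrt m\gg\log m$. For the second there are three cases.

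- If $\rho=\nu$, then $\rho\ge\alpha c_1r/4$. As $\gamma\le\theta$, the term is $e^{-\Omega(nr)}$, and the same argument applies.
- If $\rho<\nu$ and $r\le m^{3/4}$, then $\rho\ge\alpha n/8$. The product is at most $m^{(k+2)m^{3/4}}\theta^{\alpha^2n^2/64}=e^{-\Omega(m)}$.
- If $\rho<\nu$ and $r>m^{3/4}$, then again $\rho\ge\alpha n/8$. Also $L\ge\nu/(2\rho)\ge c_1r/(2n)\ge m^{1/5}$, so $\gamma\le m^{-1/11}$ for large $m$. By the choice of $C_0$, the product is at most $m^{(k+2)Dm-\alpha^2n^2/704}\le m^{-m}$.

Summing over $w$ using (7), then over $r\le Dm$, and adding (8) completes the proof. $\square$

## E PROOF OF THE BOUNDS FOR SPARSE GRAPHS

**Theorem 3** (Sparse graphs (**Formal**)). *Fix $d\ge1$, $\beta$, and $\Delta$, and consider models on $m\ge2$ attributes with in-degree at most $d$.*

*(a) There are $C,c>0$ such that, for large $m$, a set $S$ of at least $C\sqrt m$ draws satisfying A4 has the following property with probability at least $1-e^{-c\sqrt m}$. Any two models that agree on $S$ have the same weights, where an absent column has weight zero. If both are active, they have the same graph. This remains true if the models have additional blocks switched by the raw labels $t_i$.*

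*(b) If $\binom{|S|}2<\lfloor m/2\rfloor$, and in particular if $|S|<\sqrt m$, then two active Gaussian models with distinct, Markov equivalent graphs of in-degree one agree on $S$.*

*(c) Let $S$ consist of at least $\beta^{-2d-2}\big[(2d+2)\log(2m+1)+\log(1/\varepsilon)\big]$ draws satisfying A4. With probability at least $1-\varepsilon$, any two models that agree on $S$, one of which satisfies A5, have the same graph. No set with $|S|<\log_2m$ has this property.*

*Proof.* **(a)** The columns of two models, together with the raw labels, form a $(d+1,\,2^{d+1}+1)$-sparse set. Blocks switched by the same conjunction are merged. Subtract the two expansions (2) on $S\times S$. By Proposition 1, the weights coincide. If both models are active and $i$ has a parent in one graph, then that graph's column $\phi_{i,\mathbf 0}$ has positive weight and is not a raw label. It is therefore a column of the other graph, and (P) shows that the parent sets agree.

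**(b)** Choose $\lfloor m/2\rfloor$ disjoint pairs of attributes. For the $l$-th pair $(i,j)$, let

$$v_l=\big(\delta_{t_i}+\delta_{\bar t_it_j}+\delta_{t_it_j}\big)-\big(\delta_{t_j}+\delta_{t_i\bar t_j}+\delta_{t_it_j}\big),$$

restricted to unordered pairs of distinct labels in $S$. The first bracket contains the cuts of $i\to j$, and the second contains those of $j\to i$. By dimension, $\sum_lb_lv_l=0$ for some nonzero real vector $b$.

If $b_l>0$, put $i\to j$ in $\mathcal G$ and $j\to i$ in $\hat{\mathcal G}$. If $b_l<0$, do the reverse. In either case give the pair's three columns weight $|b_l|$ in both models. Leave all remaining attributes isolated, with unit weights. The two sums (2) differ on $S\times S$ by $\sum_lb_lv_l=0$, so Lemma 2 applies. The graphs are different orientations of one matching, hence Markov equivalent.

**(c)** By a union bound, with probability at least $1-\varepsilon$ every assignment to at most $2d+2$ attributes occurs in $S$. Assume this holds. Then every column is nonconstant on $S$. Two distinct columns $\phi,\phi'$ differ somewhere on $S$, and they also vanish together somewhere on $S$. The only binary functions in the span of $1$ and $\phi'$ are $0,1,\phi',1-\phi'$, so $\phi$ is outside this span.

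Let the model with graph $\mathcal G$ satisfy A5, and suppose $\phi\in\Phi(\mathcal G)\setminus\Phi(\hat{\mathcal G})$. For every other column $\phi'$ of either model, choose a direction in $\mathbb R^S$ orthogonal to $1$ and $\phi'$ but not to $\phi$. Equate the two expansions (3) on the open simplex, and differentiate once in each chosen direction. Only the term of $\phi$ survives. Some derivative of $\psi_\phi$ therefore vanishes on $(0,1)$, so $\psi_\phi$ is a polynomial there.

The function $u\mapsto\mathbb E_{Q_\phi^0}e^{u\ell_\phi}$ is analytic for $0<\operatorname{Re}u<1$ and continuous on the closed strip, by domination with $1+e^{\ell_\phi}$. It is thus the exponential of a polynomial on the imaginary axis as well. By Marcinkiewicz (1939), a random variable whose characteristic function is the exponential of a polynomial is normal or constant. This contradicts A5. Hence $\Phi(\mathcal G)\subseteq\Phi(\hat{\mathcal G})$, and (P) gives $\mathcal G=\hat{\mathcal G}$.

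Finally, if $2^{|S|}<m$, some attributes $i\ne j$ satisfy $t_i=t_j$ throughout $S$. Take any model satisfying A5 with the single edge $i\to j$. Exchanging $i$ and $j$ reverses the edge and preserves $P_t$ for all $t\in S$. $\square$

## F A DESIGN WITH AN EFFICIENT DECODER

Write $s\wedge t$ for the coordinatewise product. The construction below follows the standard random design for group testing.

**Proposition 2.** *Let $1\le d\le\sqrt m/4$. There is a set $S\ni\mathbf 0$ of $O(d^2\sqrt m\log m)$ labels with the following property. In every active model (1) of in-degree at most $d$, and for all $j\ne i$, we have $j\notin\mathrm{pa}(i)$ if and only if some $s,t\in S$ satisfy*

$$s\wedge t=e_i,\qquad s_j=1,\qquad\kappa(s,t)>0.$$

*Proof.* If $s\wedge t=e_i$, then by (P) only $\phi_{i,\mathbf 0}$ can equal one at both labels. By (4), $\kappa(s,t)>0$ exactly when both labels vanish on $\mathrm{pa}(i)$. This proves the "if" direction for any $S$.

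Build $S$ in independent rounds. In each round, place the attributes in distinct random cells of a $q\times q$ grid, where $q=\lceil\sqrt m\rceil$. Independently, form a set $Y$ by including each attribute with probability $1/(d+2)$. Add to $S$ the indicators of $R\cup Y$ for every grid row $R$, and of $R'\setminus Y$ for every grid column $R'$.

Fix $i\ne j$ and a set $U$ of at most $d$ other attributes. Suppose that $j\in Y$, that $Y$ avoids $U\cup\{i\}$, and that $U$ avoids the grid row and column of $i$. That row and column then supply the required pair whenever $\mathrm{pa}(i)=U$. These conditions hold with probability at least

$$\frac1{d+2}\Big(1-\frac1{d+2}\Big)^{d+1}\Big(1-\frac{2d}{q+1}\Big)\ge\frac1{2e(d+2)}.$$

There are at most $(m+1)^{d+2}$ triples $(i,j,U)$. After $\lfloor2e(d+2)^2\log(m+1)\rfloor+1$ rounds, all of them are served with positive probability. Each round adds at most $2q$ labels. $\square$
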